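\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{note}[thm]{Note}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{\textbf{Harmonic Leverage: How Many Elements Does a Finite Element Preconditioner Need?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leverages of the edges of a graph add up to the size of a spanning tree, and slightly more edges than that suffice for a preconditioner with a bounded condition number. We ask what the corresponding sum for a finite element matrix $K$, the total leverage $\tau_K$ of Avron and Toledo, says about the number of elements that a preconditioner needs. We show that if $K$ has rank $N$, then $(1+\epsilon)(2\tau_K+N)/3$ reweighted elements achieve a condition number that depends only on $\epsilon$. This count is optimal whenever $\tau_K\geq N/2$: there are matrices for which fewer than $(2\tau_K+N)/3$ elements do not even preserve the null space. In particular, for elements of rank two, such as linear triangles in a scalar problem, the threshold is exactly $\frac43\tau_K$. We also show that $(1+\epsilon)\tau_K\ln(N/\tau_K)+O(\tau_K)$ elements suffice, and that the leading constant $1$ is optimal. Earlier bounds required more than $N$ elements, or exceeded $\tau_K$ by a logarithmic factor with a suboptimal or unspecified constant. The proofs use the \emph{harmonic leverage}, a weighted sum of all the generalized eigenvalues of an element and its effective stiffness.
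\end{abstract}

\section{Introduction}

We study how few elements of a finite element matrix $K=\sum_e K_e$ can be kept, with new weights, if the result is to precondition $K$ with a condition number that is independent of the size of the model and of its coefficients. We look for the exact constant. A mesh usually has only a small multiple of $N=\rank(K)$ elements to begin with, so a bound that loses a large constant factor discards nothing.

For graph Laplacians the answer is known. The leverages of the edges (weight times effective resistance) sum to $N$, by Foster's theorem. Fewer than $N$ edges disconnect the graph, and Batson, Spielman and Srivastava~\cite{BSS} showed that $(1+\epsilon)N$ edges give condition number $O(\epsilon^{-2})$. The sum of the leverages is therefore exactly the threshold.

Avron and Toledo~\cite{AT} extended effective resistance sampling~\cite{SS} to finite elements. They defined the leverage of an element using its effective stiffness, and showed that $O(\tau_K\log N)$ samples suffice, where $\tau_K$ is the sum of the leverages. For elements of rank $r$, this sum can be as small as $N/r$. They also pointed out that their bound exceeds the number of elements in a typical mesh. This leads to our question: is $\tau_K$ still the threshold, and if it is not, by what factor does it miss?

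Later work on sums of positive semidefinite matrices does not settle this. De Carli Silva, Harvey and Sato~\cite{CHS} extended the barrier method of~\cite{BSS} to summands of any rank. This gives $(1+\epsilon)N$ elements, so each element is credited with one dimension whatever its rank. Basu, Kothari, Liu and Meka~\cite{BKLM} characterized the size of sparsifiers, in the worst case over the sub-sums of a given family, up to two logarithmic factors. Kathuria~\cite{Kat} recently proved a Kadison--Singer theorem for summands of rank $r$. By the usual halving argument it gives $O(\tau_K\log 2r)$ elements, with a large constant. These results can bring the condition number close to $1$. We only ask that it be bounded, and in return we locate the threshold.

Let $H_j=1+\frac12+\dots+\frac1j$, and let $\psi$ be the function that is linear between consecutive integers and satisfies
\begin{equation}\label{eq:psi}
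\psi(0)=0,\qquad \psi(1)=1,\qquad \psi(j)=H_j-\tfrac16\quad(j\geq2).
\end{equation}
We show that
\[
(1+\epsilon)\,\tau_K\,\psi(N/\tau_K)\;\leq\;(1+\epsilon)\,\frac{2\tau_K+N}{3}
\]
elements always suffice, with a condition number that depends on $\epsilon$ alone (Theorem~\ref{thm:main}). The function $\psi$ is optimal on $[1,2]$, and it is asymptotically optimal at infinity (Theorem~\ref{thm:lower}). The threshold for elements of rank two is thus $\frac43\tau_K$, and for elements of large rank $r$ it is $(1+o(1))\tau_K\ln r$. The matching lower bounds use only loss of rank. In these ranges, a bounded condition number costs essentially no more elements, in the worst case, than the correct null space does.

The constants have a combinatorial history. When all the element matrices are diagonal, preserving the null space is a set cover problem. There the bound $H_r$ is due to Lov\'asz~\cite{Lov}, and Goldschmidt, Hochbaum and Yu~\cite{GHY} obtained the approximation ratio $H_r-\frac16$ by finishing the greedy algorithm with a maximum matching. The ratio $\frac23$ between integral and fractional matchings is classical for graphs. Its analogue for pairs of vectors belongs to the theory of fractional matroid matching~\cite{VV}. We follow the outline of these arguments, and we do not claim the statements about rank alone as new.

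The difficulty is that rank arguments do not see conditioning. A maximum matroid matching can be nearly singular, and the exchanges that build it can be unstable. Our main technical step (Lemma~\ref{lem:pairs}) reaches the ratio $\frac23$ with a least singular value that does not depend on the dimension, apart from a small fraction of the directions. It uses one greedy pass and one inequality for stable polynomials~\cite{AO}. The remaining directions are repaired with the barrier method.

The constructions run in polynomial time, but they are not fast solvers, and the condition number that we prove at the threshold is very large. Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}

\subsection{Notation}

All matrices are real. We write $[m]=\{1,\dots,m\}$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. The spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$. For $X\succeq0$, $\kappa(X)$ is the ratio of the extreme eigenvalues (infinite if $X$ is singular), and $\rk_\eta(X)$ is the number of eigenvalues that are at least $\eta$. The sum of the principal $k$-by-$k$ minors of $X$ is $\phi_k(X)$. Projections are orthogonal. For vectors $z,y$ and a set $T$ we write $z^y=\prod_e z_e^{y_e}$ and $z^T=\prod_{e\in T}z_e$. Constants in $O(\cdot)$ are absolute.

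\subsection{Sparse Sums of Matrices}

We use two results of de Carli Silva, Harvey and Sato. The rank-one cases are from~\cite{BSS}.

\begin{thm}\label{thm:chs}\cite[Theorem 3]{CHS}
Let $A_1,\dots,A_m\succeq0$ be $N$-by-$N$ with sum $A$, and let $\theta\in(0,1)$. There are weights $w_e\geq0$, only $O(N/\theta^2)$ of them nonzero, such that $A\preceq\sum_e w_eA_e\preceq(1+\theta)A$.
\end{thm}

\begin{thm}\label{thm:barrier}\cite[Lemmas 19--21]{CHS}
Let $N\geq2$ and let $A_1,\dots,A_m\succeq0$ sum to $I_N$. Let $\epsilon_L,\epsilon_U,\delta_L,\delta_U>0$ satisfy $1/\delta_U+\epsilon_U\leq1/\delta_L-\epsilon_L$. Suppose that
\[
\ell I\prec M\prec uI,\qquad \trace(M-\ell I)^{-1}\leq\epsilon_L,\qquad \trace(uI-M)^{-1}\leq\epsilon_U\,.
\]
Then for some $e$ and some $w>0$ the same three conditions hold with $M+wA_e$, $\ell+\delta_L$ and $u+\delta_U$ in place of $M$, $\ell$ and $u$.
\end{thm}

The barriers need not start from $M=0$; this idea appears in~\cite{KMST}. It lets us repair a few small eigenvalues at a proportional cost.

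\begin{cor}\label{cor:repair}
Let $N$ and the $A_e$ be as in Theorem~\ref{thm:barrier}. Suppose that $0\preceq M\preceq I$ has at most $k$ eigenvalues below $\eta$, where $1\leq k\leq N$ and $0<\eta\leq1$. There is a nonnegative combination $M'$ of at most $9k$ of the $A_e$ such that $\kappa(M+M')\leq11N/(k\eta)$.
\end{cor}
\begin{proof}
Let $g=\eta k/N$, $\ell=-g$ and $u=2$. The two traces are at most $\epsilon_L=2k/g$ and $\epsilon_U=k/g$. Apply Theorem~\ref{thm:barrier} $\lceil8k\rceil\leq9k$ times with $\delta_L=g/(4k)$ and $\delta_U=g/k$. At the end $\ell\geq g$ and $u\leq2+9g\leq11$.
\end{proof}

\subsection{Stable Polynomials and Matrix Inequalities}

A real polynomial is \emph{real stable} if it does not vanish when all its variables lie in the open upper half-plane. For vectors $u_e$, the polynomial $\phi_k(\sum_e z_eu_eu_e^T)$ is real stable or zero, since it arises from $\det(tI+\sum_e z_eu_eu_e^T)$ by differentiating in $t$ and setting $t=0$. We use the following inequality of Anari and Oveis Gharan; see also~\cite{SV}.

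\begin{thm}\label{thm:ao}\cite[Theorem 1.1]{AO}
Let $p(z)=\sum_Tp_Tz^T$ and $q(z)=\sum_Tq_Tz^T$ be multilinear real stable polynomials with nonnegative coefficients. For every positive vector $y$,
\[
\sum_Tp_Tq_T\;\geq\;\exp\Big(-\sum_ey_e\Big)\,y^y\,\inf_{z>0}\frac{p(z)}{z^y}\;\inf_{z>0}\frac{q(z)}{z^y}\,.
\]
\end{thm}

We also use three classical facts. The function $\phi_k^{1/k}$ is concave on positive semidefinite matrices~\cite{Gar}. For symmetric $X,Y$ we have $\trace\exp(X+Y)\leq\trace(\exp(X)\exp(Y))$ (Golden--Thompson). For $X,Y\succeq0$ and an integer $p\geq1$ we have $\trace(X^{1/2}YX^{1/2})^p\leq\trace(X^pY^p)$ (Lieb--Thirring). For the last two see~\cite[Chapter IX]{Bha}.

\section{Finite Element Matrices and Their Sub-models}

We use the algebraic formulation of~\cite{AT}. A \emph{finite element matrix} is a sum $K=\sum_{e=1}^mK_e$ of nonzero positive semidefinite \emph{element matrices}. We let $N=\rank(K)$ and $r=\max_e\rank(K_e)$. Linear triangles for a scalar problem have $r=2$. Linear tetrahedra for a scalar problem, and linear triangles in plane elasticity, have $r=3$.

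\begin{defn}
A \emph{sub-model} of $K$ is a matrix $\hat K=\sum_ew_eK_e$ with $w_e\geq0$. Its \emph{size} is the number of nonzero weights. It is \emph{rigid} if it has the same null space as $K$. In that case its \emph{condition number} is the ratio of the extreme finite generalized eigenvalues of $(K,\hat K)$; otherwise its condition number is infinite.
\end{defn}

Write $K_e=F_e^TF_e$ and stack the $F_e$ into a matrix $F$. Let the columns of $U$ be an orthonormal basis for the range of $F$, and let $U_e$ be the rows that belong to $e$. The matrices $A_e=U_e^TU_e$ satisfy
\begin{equation}\label{eq:iso}
A_e\succeq0,\qquad\sum_{e=1}^mA_e=I_N\,.
\end{equation}
Since $K_e=R^TA_eR$ for a fixed $R$ of full row rank, the condition number of a sub-model is $\kappa(\sum_ew_eA_e)$.

Let $\lambda_{e,1}\geq\lambda_{e,2}\geq\cdots$ be the eigenvalues of $A_e$. The \emph{effective stiffness} of $e$ is the Schur complement of $K$ onto the unknowns of $e$. For a well-formed discretization, the nonzero $\lambda_{e,j}$ are the generalized eigenvalues of the element matrix and its effective stiffness~\cite[Section 5]{AT}. The \emph{leverage} of $e$ and the \emph{total leverage} of $K$ are
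\[
\tau_e=\lambda_{e,1},\qquad\tau_K=\sum_e\tau_e\,.
\]
From~\eqref{eq:iso} we get $1\leq\tau_K\leq N\leq r\tau_K$. Our upper bounds use only~\eqref{eq:iso}, so they hold for every sum of positive semidefinite matrices.

\section{Harmonic Leverage of an Element}

The leverage records only the direction in which an element matters most. To count elements we need the other directions too. They come at a discount, because one element can serve several of them.

\begin{defn}
The \emph{harmonic leverage} of $e$ is
\[
h_e=\lambda_{e,1}+\frac{\lambda_{e,2}}3+\frac{\lambda_{e,3}}3+\frac{\lambda_{e,4}}4+\frac{\lambda_{e,5}}5+\cdots
=\frac23\tau_e+\sum_{j\geq1}\frac{\lambda_{e,j}}{\max(3,j)}\,.
\]
The \emph{total harmonic leverage} of $K$ is $h_K=\sum_eh_e$.
\end{defn}

For a Laplacian each element has rank one, so $h_e=\tau_e$ and $h_K=N$. For $r\leq3$ we have $h_K=(2\tau_K+N)/3$ exactly. In general $h_K$ is bounded as follows.

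\begin{lem}\label{lem:psi}
We have $\tau_K\leq h_K\leq\tau_K\,\psi(N/\tau_K)\leq(2\tau_K+N)/3$. Also, $\psi(x)\geq\ln x$ for $x\geq1$.
\end{lem}
\begin{proof}
Let $f_j=\sum_e\lambda_{e,j}$. Then $0\leq f_j\leq f_1=\tau_K$, $\sum_jf_j=N$, and $h_K=\sum_j(\psi(j)-\psi(j-1))f_j$. The slopes $1,\frac13,\frac13,\frac14,\dots$ of $\psi$ do not increase, so the sum is largest when the $f_j$ are filled up to $\tau_K$ in order. This gives $\tau_K\psi(N/\tau_K)$. The slopes also show that $\psi(x)\leq(x+2)/3$ for $x\geq1$, with equality on $[1,3]$, and that $\psi(x)\geq\frac53+\ln\frac{x+1}4$ for $x\geq3$. The remaining claims follow.
\end{proof}

\section{Selecting Elements by Harmonic Leverage}

This section shows that $h_K$ bounds the number of elements that a preconditioner needs, up to an arbitrarily small fraction of $N$.

\begin{thm}\label{thm:harmonic}
For every $\epsilon\in(0,1)$, every finite element matrix $K$ has a sub-model of size at most $h_K+\epsilon N$ and condition number at most $\exp(O(\epsilon^{-5}))$.
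\end{thm}

The proof needs four lemmas. In all of them $\theta\in(0,1)$. The first converts a bound on a determinant into a bound on most eigenvalues.

\begin{lem}\label{lem:volume}
Let $G\succeq0$ satisfy $\trace G\leq2N$ and $\det G\geq\beta^N$, where $0<\beta\leq1$. Then at most $\theta N$ eigenvalues of $G$ are below $\eta=(\beta/8)^{1/\theta}$.
\end{lem}
\begin{proof}
Suppose that $j$ eigenvalues are below $\eta$. Bounding each of the others by $\lambda\leq\exp(\lambda)$ gives $\beta^N\leq\eta^j\exp(2N)\leq\eta^j8^N$. Hence $\eta^{\theta N}\leq\eta^j$.
\end{proof}

Our greedy steps maintain a projection $Q$ onto the directions that are not yet supported. To \emph{absorb} a matrix $X\succeq0$ \emph{at level} $\beta$ means to replace $Q$ by $Q-\Pi$, where $\Pi$ projects onto the eigenvectors of $QXQ$ with eigenvalues at least $\beta$. The rank of $Q$ drops by $\rk_\beta(QXQ)$, and afterwards $\|QXQ\|<\beta$. For any $Y\succeq0$, the eigenvalues of $QYQ$ are those of $Y^{1/2}QY^{1/2}$, so they can only decrease as $Q$ shrinks.

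\begin{lem}\label{lem:absorb}
Start from $Q=I_N$ and absorb $X_1,\dots,X_t$ in turn, at levels that are all at least $\beta$, where $0<\beta\leq1$. If $\sum_i\trace X_i\leq2N$, then the final $Q$ satisfies
\[
\rk_\eta\Big(\sum_iX_i\Big)\geq N-\rank(Q)-\theta N,\qquad\eta=(\beta/8)^{1/\theta}.
\]
\end{lem}
\begin{proof}
Let $Q_i$ be the projection just before step $i$. Let the columns of $Y_i$ be orthonormal eigenvectors of $X_i^{1/2}Q_iX_i^{1/2}$ for the eigenvalues that reach the level of that step, and let $V_i=X_i^{1/2}Y_i$. Then $V_iV_i^T\preceq X_i$ and $V_i^TQ_iV_i\succeq\beta I$, and the columns of $Q_iV_i$ span the space removed in step $i$. By induction, $I-Q_i$ projects onto the span of the columns of $V_1,\dots,V_{i-1}$. So $V=[V_1\ \cdots\ V_t]$ has $N-\rank(Q)$ columns, and
\[
\det(V^TV)=\prod_i\det(V_i^TQ_iV_i)\geq\beta^N.
\]
Apply Lemma~\ref{lem:volume} to $V^TV$ and use $VV^T\preceq\sum_iX_i$.
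\end{proof}

The next lemma is a volume version of matroid intersection. We write $g_u(T)$ for the Gram determinant of the vectors $u_e$, $e\in T$.

\begin{lem}\label{lem:intersect}
Let $u_e,v_e$ ($e\in[m]$) be unit vectors, and let $y_e>0$ be weights whose sum is an integer $k$. If $\sum_ey_eu_eu_e^T\preceq I$ and $\sum_ey_ev_ev_e^T\preceq I$, then some set $T$ of size $k$ has $g_u(T)\,g_v(T)\geq6^{-m}$.
\end{lem}
\begin{proof}
Let $p(z)=\phi_k(\sum_ez_eu_eu_e^T)=\sum_{|T|=k}g_u(T)z^T$, and define $q$ in the same way from the $v_e$. The matrix $G$ with entries $\sqrt{y_ey_f}\,u_e^Tu_f$ has diagonal $y$ and trace $k$, and $0\preceq G\preceq I$. So it is a convex combination $\sum_it_i\Pi_i$ of projections of rank $k$.

Let $D=\diag(z)^{1/2}$. The principal $k$-by-$k$ minors of a rank-$k$ projection $\Pi$ form a probability distribution on sets, under which $e$ appears with probability $\Pi_{ee}$. The inequality of the arithmetic and geometric means gives $\phi_k(D\Pi D)\geq\prod_ez_e^{\Pi_{ee}}$. Since $\ln\phi_k$ is concave,
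\[
p(y_1z_1,\dots,y_mz_m)=\phi_k(DGD)\geq\prod_i\phi_k(D\Pi_iD)^{t_i}\geq z^y.
\]
Thus $p(z)/z^y\geq1/y^y$ for all $z>0$, and the same holds for $q$. Every $y_e$ is at most $1$, so $y^y\leq1$ and $k\leq m$. Theorem~\ref{thm:ao} now gives $\sum_Tg_u(T)g_v(T)\geq\exp(-k)\geq3^{-m}$, and the sum has at most $2^m$ terms.
\end{proof}

We come to the main step. The left side of~\eqref{eq:pairs} is the number of elements that $T$ saves, compared with supporting one direction per element.

\begin{lem}\label{lem:pairs}
Let $\Lambda\geq1$, $N\geq1/\theta$ and $m\leq\Lambda N$. Let $P_1,\dots,P_m$ be projections of rank two on $\mathbb R^N$, let $x_e>0$ satisfy $\sum_ex_eP_e\preceq I$, and let $\nu=\sum_ex_e$. There is a set $T\subseteq[m]$ with
\begin{equation}\label{eq:pairs}
\rk_\eta\Big(\sum_{e\in T}P_e\Big)-|T|\;\geq\;\frac23\nu-3\theta N,
\end{equation}
where $\eta=\exp(-O(\Lambda/\theta^2))$.
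\end{lem}
\begin{proof}
Define $\sigma$, $\alpha$ and $\eta$ by
\[
\sigma^2=(6^{-\Lambda}/8)^{1/\theta},\qquad\alpha=\sigma^4\theta^3/16,\qquad\eta=\min\{(\alpha/8)^{1/\theta},\ \sigma^4\theta^2/64\}.
\]
We construct two candidates for $T$.

\emph{The first candidate.} Start from $Q=I$. While some $QP_eQ$ has two eigenvalues that are at least $\alpha$, absorb $P_e$ at level $\alpha$. Let $T_1$ be the set of absorbed elements and let $s=|T_1|$. The final $Q$ has rank $N-2s$. By Lemma~\ref{lem:absorb},
\begin{equation}\label{eq:first}
\rk_\eta\Big(\sum_{e\in T_1}P_e\Big)-|T_1|\geq s-\theta N.
\end{equation}

\emph{The second candidate.} Keep the final $Q$. Because the loop has stopped, the range of every $P_e$ has an orthonormal basis $a_e,b_e$ with $\|Qb_e\|^2<\alpha$. Consider only the elements with $\|Qa_e\|^2\geq\theta$, and for them let
\[
u_e=Qa_e/\|Qa_e\|,\qquad y_e=x_e\|Qa_e\|^2.
\]
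Then $\sum_ey_eu_eu_e^T\preceq I$ and $\sum_ey_eb_eb_e^T\preceq I$. Summing over all elements, $\sum_ex_e\trace((I-Q)P_e)\leq\trace(I-Q)=2s$. Since $\alpha\leq\theta$ and $\nu\leq N/2$,
\[
\sum_ey_e\;\geq\;\sum_ex_e\trace(QP_e)-(\alpha+\theta)\nu\;\geq\;2\nu-2s-\theta N.
\]
Let $k=\lfloor\sum_ey_e\rfloor$, so $2\nu-2s-2\theta N\leq k\leq N$. If $k=0$, take $T_2$ empty; then~\eqref{eq:second} below is trivial. Otherwise scale $y$ down so that its sum is $k$, and let $T_2$ be the set that Lemma~\ref{lem:intersect} gives for the vectors $u_e$ and $b_e$.

Let $V_a$, $V_b$ and $V_u$ be the matrices with columns $a_e$, $b_e$ and $u_e$ for $e\in T_2$. The Gram determinants of $V_u$ and $V_b$ are at most $1$, so each is at least $6^{-\Lambda N}$. By Lemma~\ref{lem:volume}, each of $V_u$ and $V_b$ has at most $\theta N$ singular values below $\sigma$. The matrix $QV_a$ is $V_u$ times a diagonal matrix with entries at least $\sqrt\theta$. Moreover, $\|V_a\|_F^2\leq N$ and $\|QV_b\|_F^2\leq\alpha N$. Therefore each of the following four inequalities holds on a subspace of $\mathbb R^k$ of codimension at most $\theta N$:
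\begin{align*}
\|QV_a\xi\|&\geq\sigma\sqrt\theta\,\|\xi\|, & \|V_a\xi\|&\leq\theta^{-1/2}\|\xi\|,\\
\|V_b\zeta\|&\geq\sigma\|\zeta\|, & \|QV_b\zeta\|&\leq\sqrt{\alpha/\theta}\,\|\zeta\|=\tfrac14\sigma^2\theta\|\zeta\|.
\end{align*}
All four hold on a space of pairs $(\xi,\zeta)$ of dimension at least $2k-4\theta N$. On this space the vector $z=V_a\xi+V_b\zeta$ satisfies
\[
\|z\|\geq\|Qz\|\geq\sigma\sqrt\theta\,\|\xi\|-\tfrac14\sigma^2\theta\|\zeta\|
\qquad\text{and}\qquad
\|z\|\geq\sigma\|\zeta\|-\theta^{-1/2}\|\xi\|.
\]
Adding $\sigma\theta/2$ times the second inequality to the first gives $2\|z\|\geq\frac14\sigma^2\theta(\|\xi\|+\|\zeta\|)$. So $[V_a\ V_b]$ has at least $2k-4\theta N$ singular values that are at least $\sigma^2\theta/8$. Since $\sum_{e\in T_2}P_e=V_aV_a^T+V_bV_b^T$,
\begin{equation}\label{eq:second}
\rk_\eta\Big(\sum_{e\in T_2}P_e\Big)-|T_2|\geq k-4\theta N\geq2\nu-2s-6\theta N.
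\end{equation}

Now average~\eqref{eq:first} and~\eqref{eq:second} with weights $\frac23$ and $\frac13$. The terms in $s$ cancel, and the better of the two candidates satisfies~\eqref{eq:pairs}.
\end{proof}

We now assemble these lemmas.

\begin{proof}
\emph{(of Theorem~\ref{thm:harmonic})} Let $\theta=\epsilon/45$. We may assume that $N\geq1/\theta$. If it is not, we apply the theorem to a direct sum of enough copies of $K$ and keep the copy that received the fewest elements.

\emph{Step 0: a linear number of elements.} Apply Theorem~\ref{thm:chs} to the block diagonal matrices $A_e\oplus(h_e)$ of order $N+1$. We obtain at most $\Lambda N$ nonzero weights, with $1\leq\Lambda=O(\theta^{-2})$, such that $G=\sum_ew_eA_e$ lies between $I$ and $(1+\theta)I$, and $\sum_ew_eh_e\leq h_K+\theta N$. Replace $A_e$ by $w_eG^{-1/2}A_eG^{-1/2}$. The new matrices satisfy~\eqref{eq:iso}, their eigenvalues are at most $w_e\lambda_{e,j}$, and condition numbers change by a factor of at most $1+\theta$. From here on $A_e$ and $\lambda_{e,j}$ refer to the new family, and $\tau$ and $h$ denote its total leverage and total harmonic leverage. We have $h\leq h_K+\theta N$.

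Steps 1--4 select a set $\mathcal S$ of elements, all with weight one. The bound $\sum_{e\in\mathcal S}A_e\preceq I$ is then automatic. We start from $Q=I$ and set
\[
\gamma=\theta/\Lambda,\qquad\alpha=\gamma\theta^2/3,\qquad\beta=\theta\alpha.
\]

\emph{Step 1: small eigenvalues.} Split the spectral decomposition of $A_e$ as $A_e'+A_e''$, where $A_e''$ holds the eigenvalues below $\alpha$. Let $Z=\sum_eA_e''$. Select each element independently with probability $\gamma$, and let $X$ be the sum of the selected $A_e''$. The expected number of selected elements is at most $\theta N$, and
\[
\E\|X-\gamma Z\|_F^2\leq\gamma\sum_e\|A_e''\|_F^2\leq\gamma\alpha N.
\]
By Markov's inequality, with probability at least $\frac16$ we select at most $2\theta N$ elements and $\|X-\gamma Z\|_F\leq\gamma\theta\sqrt N$. Fix such an outcome and absorb $X$ at level $\gamma\theta$. Then
\[
\gamma\trace(QZ)\leq\trace(QX)+\sqrt N\,\|X-\gamma Z\|_F\leq2\gamma\theta N,
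\]
so $\trace(QZ)\leq2\theta N$ from now on.

Let $\mu_{e,1}\geq\mu_{e,2}\geq\cdots$ be the eigenvalues of $QA_e'Q$ for the current $Q$. They satisfy $\mu_{e,j}\leq\lambda_{e,j}$. At most $\sum_e\rank(A_e')\leq N/\alpha$ of them are nonzero, so those below $\beta$ sum to at most $\theta N$. Since $\rank(Q)=\trace(QZ)+\sum_e\trace(QA_e')$, at all later times
\begin{equation}\label{eq:rankQ}
\rank(Q)\leq3\theta N+\sum_{(e,j):\ \mu_{e,j}\geq\beta}\mu_{e,j}\,.
\end{equation}

\emph{Step 2: three or more directions at a time.} Let $g=\max_e\rk_\beta(QA_e'Q)$. While $g\geq3$, select an element that attains the maximum, absorb $A_e'$ at level $\beta$, and recompute $g$. Let $\rho$ be the rank of $Q$ when this stops.

To count the selected elements, let $\Sigma_j=\sum_e\sum_{i\leq j}\lambda_{e,i}$. Define $\pi(x)=1/\max(3,j)$ for $\Sigma_{j-1}<x\leq\Sigma_j$, and $\pi(x)=\frac13$ for $x\leq0$. Then $\int_0^N\pi=h-\frac23\tau$. Consider an iteration that lowers the rank from $a$ to $a-g$. By~\eqref{eq:rankQ}, $a-3\theta N\leq\Sigma_g$, so
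\[
\int_{a-g}^{a}\pi(x-3\theta N)\,dx\geq1.
\]
At the end, \eqref{eq:rankQ} gives $\rho-3\theta N\leq\Sigma_2$, and $\pi=\frac13$ to the left of $\Sigma_2$. The number of elements selected in this step is therefore at most
\begin{equation}\label{eq:step2}
\int_{\rho-3\theta N}^N\pi(x)\,dx=h-\frac23\tau-\frac\rho3+\theta N.
\end{equation}

\emph{Step 3: two directions at a time.} For each element with $\mu_{e,2}\geq\beta$, let $x_e=\mu_{e,2}$ and let $P_e$ project onto two leading eigenvectors of $QA_e'Q$. Then $x_eP_e\preceq QA_e'Q$, so $\sum_ex_eP_e\preceq I$. Every $\mu_{e,3}$ is now below $\beta$, so~\eqref{eq:rankQ} gives
\[
\nu=\sum_ex_e\geq\rho-\tau-3\theta N.
\]
Let $T$ and $\eta$ be given by Lemma~\ref{lem:pairs}. Select the elements of $T$ and absorb $X=\sum_{e\in T}A_e'$ at level $\beta\eta$. Since $QXQ\succeq\beta\sum_{e\in T}P_e$, the rank of $Q$ drops by at least $|T|+\frac23\nu-3\theta N$.

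\emph{Step 4: one direction at a time.} While some element has $\mu_{e,1}\geq\beta$, select it and absorb $A_e'$ at level $\beta$. Each iteration lowers the rank, so Steps 3 and 4 together select at most
\begin{equation}\label{eq:step34}
\rho-\frac23\nu+3\theta N\;\leq\;\frac\rho3+\frac23\tau+5\theta N
\end{equation}
elements. At the end $\rank(Q)\leq3\theta N$, by~\eqref{eq:rankQ}.

\emph{Step 5: repair.} By Step 1, \eqref{eq:step2} and~\eqref{eq:step34}, we have $|\mathcal S|\leq h+8\theta N$. Let $M=\sum_{e\in\mathcal S}A_e\preceq I$. Each $A_e'$ was absorbed at most once in Steps 2 and 4 together, and at most once in Step 3. So the absorbed matrices sum to at most $2M$. All the levels were at least $\beta\eta=\exp(-O(\theta^{-4}))$. By Lemma~\ref{lem:absorb}, at most $4\theta N$ eigenvalues of $M$ are below
\[
\tfrac12(\beta\eta/8)^{1/\theta}=\exp(-O(\theta^{-5})).
\]
Corollary~\ref{cor:repair} adds at most $36\theta N$ elements and gives condition number $\exp(O(\theta^{-5}))$. The final size is at most $h+44\theta N\leq h_K+\epsilon N$.
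\end{proof}

\begin{note}
The construction takes expected polynomial time if real arithmetic and symmetric eigendecompositions are available. Only the choice of $T$ in Lemma~\ref{lem:intersect} needs an argument. Let $\Omega(z)$ be the matrix of $k$-by-$k$ minors of $\sum_ez_eu_ev_e^T$. It is multilinear in $z$, and the coefficient of $z^T$ has squared Frobenius norm $g_u(T)g_v(T)\leq1$.

If $t$ is uniform on $[-1,1]$, then $\E\ln\|a+tb\|\geq\ln\max(\|a\|,\|b\|)-1$ for all vectors $a,b$; projecting onto the longer vector reduces this to a scalar integral. Applying it to one variable at a time gives $\E\ln\|\Omega(z)\|_F\geq-2m$ for $z$ uniform on $[-1,1]^m$. Since $\|\Omega(z)\|_F\leq2^m$, we get $\|\Omega(z)\|_F\geq\exp(-5m)$ with probability at least $\frac12$.

Now go through the variables. Replace the current function by its restriction to $z_e=0$ or by its derivative in $z_e$, whichever has the larger norm at $z$. Each choice loses a factor of at most $2$, so we end with a set satisfying $g_u(T)g_v(T)\geq\exp(-12m)$. This changes only the constants above. After differentiating in the variables of a set $T_0$, the squared norm is $g_u(T_0)g_v(T_0)\phi_{k-|T_0|}(Y^TY)$. Here $Y$ is the sum over the undecided elements, with the $u_e$ and $v_e$ projected away from those of $T_0$. So each norm is computable in polynomial time.
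\end{note}

\paragraph{Comparison to the bounds of \cite{AT} and \cite{CHS}.}
The first experiment in~\cite{AT} is a plane elasticity model with $3487$ triangles and $1898$ nodes, so $N=3793$. The local estimates reported there show that $\tau_K$ is at most about $1605$. The sampling theorem of~\cite{AT} asks for more than $29{,}000$ samples, and the barrier method asks for more than $3793$ elements. Both numbers exceed the size of the model. The harmonic leverage $(2\tau_K+N)/3$ is at most about $2335$, two thirds of the model. This example illustrates only the count. Our bound on the condition number is far too large to be informative at this size.

\section{Elements of Large Rank}

The error term $\epsilon N$ in Theorem~\ref{thm:harmonic} is too large when $\tau_K$ is much smaller than $N$. The next theorem covers that range, with a much better condition number. Compared with the sampling bound of~\cite{AT}, it replaces $\ln N$ by $\ln(N/\tau_K)$, and it lowers the leading constant from more than $2.58$ to $1+\epsilon$.

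\begin{thm}\label{thm:log}
For every $\epsilon\in(0,1)$, every finite element matrix $K$ has a sub-model of size at most
\[
(1+\epsilon)\,\tau_K\ln(N/\tau_K)+13\tau_K
\]
and condition number $O(\epsilon^{-4}\ln(2/\epsilon))$.
\end{thm}

The proof combines three known potential functions. An exponential potential, as in~\cite{WX}, raises all but $\tau_K$ eigenvalues at the optimal rate. The lower barrier of~\cite{BSS} raises the rest. A high-power barrier, as in~\cite{ALO,LS}, holds the largest eigenvalue down throughout.

In this section we write
\[
\tau=\tau_K,\qquad B_e=A_e/\tau_e,\qquad L=\ln(N/\tau),\qquad p=\lfloor L\rfloor+1,\qquad\theta=\epsilon/17.
\]
Thus $0\preceq B_e\preceq I$ and $\sum_e\tau_eB_e=I$. We call a pair $(M,u)$ \emph{safe} if $M\prec uI$ and $\trace(uI-M)^{-p}\leq\theta\tau(2p)^{-p}$. The pair $(0,6p/\theta)$ is safe.

\begin{lem}\label{lem:select}
Let $(M,u)$ be safe, let $G\succeq0$ have trace $1$, and let $\omega_e\in(0,1]$ satisfy $\sum_e\tau_e/\omega_e\leq t$. There are an element $e$ and a weight $0<w\leq\omega_e$ such that $X=wB_e$ satisfies
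\[
\trace(GX)=\frac{1-\theta}{(1+\theta)t}
\]
and $(M+X,\,u+2/(\theta\tau))$ is safe.
\end{lem}
\begin{proof}
Note that $t\geq\tau$. Let $\delta=2/(\theta\tau)$ and $R=((u+\delta)I-M)^{-1}$. Define $w_e$ by
\[
1/w_e=\max\{1/\omega_e,\ 2p\,\|B_e^{1/2}RB_e^{1/2}\|\}.
\]
For a unit vector $v$, the vector $y=B_e^{1/2}v$ has norm at most $1$, so Jensen's inequality gives $(y^TRy)^p\leq y^TR^py\leq\trace(B_eR^p)$. Since $1/\omega_e\geq1$, it follows that $1/w_e\leq1/\omega_e+(2p)^p\trace(B_eR^p)$. Hence $\sum_e\tau_e/w_e\leq t+\theta\tau\leq(1+\theta)t$.

Let $a_e=\trace(GB_e)$ and $b_e=\trace(R^{p+1}B_e)/\trace R^{p+1}$. We have $\sum_e\tau_e(a_e-\theta b_e)=1-\theta$, so some element has
\[
w_e(a_e-\theta b_e)\geq\frac{1-\theta}{(1+\theta)t}\,.
\]
Choose $w\leq w_e$ so that $wa_e$ equals the right side. Then $wb_e\leq wa_e/\theta\leq\delta/2$.

The matrix $Y=R^{1/2}XR^{1/2}$ satisfies $Y\preceq I/(2p)$. So $M+X\prec(u+\delta)I$ and $(I-Y)^{-p}\preceq I+2pY$. By the Lieb--Thirring inequality,
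\begin{align*}
\trace((u+\delta)I-M-X)^{-p}&\leq\trace(R^p(I-Y)^{-p})\\
&\leq\trace R^p+2p\trace(R^{p+1}X)\\
&\leq\trace R^p+p\delta\trace R^{p+1}\;\leq\;\trace(uI-M)^{-p}.
\end{align*}
The last step uses the convexity of $x^{-p}$.
\end{proof}

\begin{proof}
\emph{(of Theorem~\ref{thm:log})} We start from the safe pair $(0,6p/\theta)$ and add elements using Lemma~\ref{lem:select}, in two phases.

\emph{First phase.} Let $s=\ln(1/\theta)$. Use $\omega_e=1$, $t=\tau$ and $G=\exp(-sM)/\trace\exp(-sM)$. Since $0\preceq X\preceq I$, we have $\exp(-sX)\preceq I-(1-\theta)X$. By the Golden--Thompson inequality, each step multiplies $\trace\exp(-sM)$ by at most
\[
1-\frac{(1-\theta)^2}{(1+\theta)\tau}\leq\exp\Big(-\frac{1-3\theta}\tau\Big).
\]
After $m_1=\lceil\tau(L+\theta p)/(1-3\theta)\rceil$ steps we have a matrix $M_1$ with $\trace\exp(-sM_1)\leq\tau\exp(-\theta p)$. Let $W$ be spanned by the eigenvectors of $M_1$ with eigenvalues below $\eta=\theta p/s$. Then $\dim W\leq\tau$. If $W=\{0\}$ we skip the second phase.

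\emph{Second phase.} Let $M_2$ be the sum of the matrices added in this phase, and let $C$ be its compression to $W$. We maintain $C\succ\ell I$ and $\trace(C-\ell I)^{-1}\leq\tau$, starting from $\ell=-1$. Each step raises $\ell$ by $\delta=1/(9\tau)$.

Let $R=(C-(\ell+\delta)I)^{-1}$, extended by zero on $W^\perp$. The eigenvalues of $C-\ell I$ are at least $1/\tau$. So $R\succeq0$, $\trace R\leq2\tau$, and $\trace R\leq\tau+\delta\trace R^2$. Apply Lemma~\ref{lem:select} with
\[
1/\omega_e=1+\trace(RB_e),\qquad t=3\tau,\qquad G=R^2/\trace R^2.
\]
The resulting $X$ has $\trace(R^2X)\geq2\delta\trace R^2$. Also $Y=R^{1/2}XR^{1/2}\preceq I$, so $(I+Y)^{-1}\preceq I-Y/2$. The new value of the potential is
\[
\trace(R(I+Y)^{-1})\leq\trace R-\tfrac12\trace(R^2X)\leq\tau.
\]
After $m_2=\lceil9\tau(1+\theta p)\rceil$ steps we have $C\succeq\theta pI$.

\emph{Size and condition number.} Using $p\leq L+1$, $\theta\leq\frac16$ and $\tau\geq1$, we get $m_1+m_2\leq(1+17\theta)\tau L+13\tau$. The final pair is safe, so $M=M_1+M_2\prec uI$ with
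\[
u=6p/\theta+2(m_1+m_2)/(\theta\tau)=O(p/\theta).
\]
Write a vector $x$ as $y+z$ with $y\in W$ and $z\perp W$. Then
\[
\sqrt\eta\,\|z\|\leq\|M^{1/2}x\|,\qquad
\sqrt{\theta p}\,\|y\|\leq\|M_2^{1/2}y\|\leq\|M^{1/2}x\|+\sqrt u\,\|z\|.
\]
Hence $\|x\|^2=O(u/(\theta p\eta))\,x^TMx$, and $\kappa(M)=O(u^2/(\theta p\eta))=O(\theta^{-4}\ln(1/\theta))$.
\end{proof}

Theorems~\ref{thm:harmonic} and~\ref{thm:log} together give the result stated in the introduction.

\begin{thm}\label{thm:main}
For every $\epsilon\in(0,1)$ there is a number $\kappa_\epsilon$ such that every finite element matrix $K$ has a sub-model of size at most $(1+\epsilon)\,\tau_K\,\psi(N/\tau_K)$ and condition number at most $\kappa_\epsilon$.
\end{thm}
\begin{proof}
If $L\geq26/\epsilon$, apply Theorem~\ref{thm:log} with $\epsilon/2$. The size is at most $(1+\epsilon)\tau_KL$. Otherwise apply Theorem~\ref{thm:harmonic} with $\epsilon\exp(-26/\epsilon)$. The size is at most $h_K+\epsilon\tau_K$. In both cases Lemma~\ref{lem:psi} completes the proof.
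\end{proof}

\section{Lower Bounds}

We now show that $\psi$ cannot be lowered on $[1,2]$, and that its growth rate cannot be lowered either. The examples are scalar problems: the null space of $K$ consists of the constant vectors, and that of each element consists of the vectors that are constant on its nodes. The second example is the standard random construction for set cover; see Alon~\cite{Alo}.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item For every rational $x\in[1,2]$ there are arbitrarily large finite element matrices with $r\leq2$ and $N/\tau_K=x$ in which every rigid sub-model has size at least $\tau_K\psi(x)=(2\tau_K+N)/3$.
\item For every $\zeta\in(0,1)$ and every sufficiently large $r$ there are arbitrarily large finite element matrices, with elements of rank at most $r$, in which every rigid sub-model has size at least $(1-\zeta)\tau_K\ln r$.
\end{enumerate}
\end{thm}
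\begin{proof}
If several scalar models share one node and are otherwise disjoint, then fixing the value at that node makes $K$ block diagonal. So the rank, the total leverage and the least size of a rigid sub-model all add up. In particular, any example can be made arbitrarily large.

For the first part, take linear elements on the four faces of a regular tetrahedron. After scaling, each element matrix is the Laplacian of a triangle, which is $3$ times a projection of rank two. Their sum is twice the Laplacian of the complete graph on four nodes, which is $8$ times a projection of rank three. So each leverage is $\frac38$. This model has $N=3$ and $\tau_K=\frac32$, and a rigid sub-model needs two faces. A single bar has $N=\tau_K=1$ and cannot be dropped.

Join $a$ tetrahedral surfaces and $b$ bars at one node. Then $N=3a+b$ and $\tau_K=\frac32a+b$, and a rigid sub-model needs $2a+b=(2\tau_K+N)/3$ elements. The ratio $N/\tau_K$ takes every rational value in $[1,2]$.

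For the second part, let $k=\lceil\ln^2r\rceil$ and $m=k^2$. Take nodes $0,1,\dots,r$, and choose independent uniformly random $k$-subsets $T_1,\dots,T_r$ of $[m]$. Let $K_e$ be the Laplacian of the star that joins node $0$ to the nodes $i$ with $e\in T_i$, and discard the zero elements. Each $A_e$ is $1/k$ times a projection, so $\tau_K\leq m/k=k$. A rigid sub-model must meet every $T_i$.

Let $s=\lfloor(1-\zeta)k\ln r\rfloor$. A fixed set of $s$ elements misses $T_i$ with probability at least
\[
\Big(1-\frac s{m-k}\Big)^k=r^{-(1-\zeta)+o(1)}\geq r^{-1+\zeta/2}
\]
for large $r$. So it meets all the $T_i$ with probability at most $\exp(-r^{\zeta/2})$. There are at most $2^m=\exp(O(\ln^4r))$ such sets. Hence for some choice of the $T_i$, every rigid sub-model has more than $s$ elements.
\end{proof}

Let $c_r$ be the infimum of the numbers $c$ with the following property: for some finite $\kappa$, every finite element matrix with elements of rank at most $r$ has a sub-model of size at most $c\,\tau_K$ and condition number at most $\kappa$. The theorem of Batson, Spielman and Srivastava gives $c_1=1$.

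\begin{cor}
We have $c_2=\frac43$, $\frac32\leq c_3\leq\frac53$, and $(1-o(1))\ln r\leq c_r\leq H_r-\frac16$ as $r\to\infty$.
\end{cor}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and $N/\tau_K\leq r$. The lower bounds for $c_2$ and for large $r$ are Theorem~\ref{thm:lower}. For $c_3$, take the five tetrahedra that bound a regular four-dimensional simplex. Each leverage is $\frac4{15}$, so $\tau_K=\frac43$, and a rigid sub-model needs two elements.
\end{proof}

\section{Discussion and Conclusions}\label{sec:discussion}

The total leverage determines the size of a well-conditioned sub-model up to a factor that we now know exactly for rank two and asymptotically for large rank. Several questions remain.

\begin{itemize}
\item \textbf{The condition number near the threshold.} Theorem~\ref{thm:harmonic} gives $\exp(O(\epsilon^{-5}))$, and the uniform bound $\kappa_\epsilon$ in Theorem~\ref{thm:main} is doubly exponential in $1/\epsilon$. For graphs, $O(\epsilon^{-2})$ is possible. Our loss comes from passing between determinants and eigenvalues. We do not know whether $(\frac43+\epsilon)\tau_K$ elements of rank two can always achieve a condition number that is polynomial in $1/\epsilon$.

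\item \textbf{Intermediate ranks.} We have not determined the optimal function beyond $N/\tau_K=2$. The first open constant is $c_3$, which governs plane elasticity and scalar problems in three dimensions.

\item \textbf{Restricted meshes.} The extremal examples consist of pieces that meet at a single node. Conforming meshes of a fixed domain may admit smaller constants.

\item \textbf{Cost.} Our constructions use dense linear algebra, and they do not control the fill in the factor of the sub-model. These two obstacles to a complete solver were identified in~\cite{AT}, and our results do not remove them.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ALO} Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{STOC}, 2015.

\bibitem{Alo} N. Alon. Transversal numbers of uniform hypergraphs. \emph{Graphs and Combinatorics}, 6, 1990.

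\bibitem{AO} N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. In \emph{STOC}, 2017. Numbering as in arXiv:1702.02937.

\bibitem{AT} H. Avron and S. Toledo. Effective stiffness: generalizing effective resistance sampling to finite element matrices. arXiv:1110.4437, 2011.

\bibitem{BKLM} A. Basu, P. K. Kothari, Y. P. Liu and R. Meka. Sparsifying sums of positive semidefinite matrices. arXiv:2508.08169, 2025.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41, 2012.

\bibitem{Bha} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{CHS} M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Transactions on Algorithms}, 12, 2015. Numbering as in arXiv:1107.0088.

\bibitem{Gar} L. G{\aa}rding. An inequality for hyperbolic polynomials. \emph{Journal of Mathematics and Mechanics}, 8, 1959.

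\bibitem{GHY} O. Goldschmidt, D. S. Hochbaum and G. Yu. A modified greedy heuristic for the set covering problem with improved worst case bound. \emph{Information Processing Letters}, 48, 1993.

\bibitem{Kat} T. Kathuria. A walk from free probability to matrix discrepancy III: higher rank Kadison--Singer and spectrally thin trees. arXiv:2609.21279, 2026.

\bibitem{KMST} A. Kolla, Y. Makarychev, A. Saberi and S.-H. Teng. Subgraph sparsification and nearly optimal ultrasparsifiers. In \emph{STOC}, 2010.

\bibitem{LS} Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. In \emph{FOCS}, 2015.

\bibitem{Lov} L. Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics}, 13, 1975.

\bibitem{SS} D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. In \emph{STOC}, 2008.

\bibitem{SV} D. Straszak and N. K. Vishnoi. Real stable polynomials and matroids: optimization and counting. In \emph{STOC}, 2017.

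\bibitem{VV} J. H. Vande Vate. Fractional matroid matchings. \emph{Journal of Combinatorial Theory, Series B}, 55, 1992.

\bibitem{WX} A. Wigderson and D. Xiao. Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. \emph{Theory of Computing}, 4, 2008.

\end{thebibliography}

\end{document}
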